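# Properly Learning a Boltzmann Machine in KL Divergence Takes $n^{\Theta(n^2)}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network of known structure can be fitted to small Kullback–Leibler (KL) error from a number of samples polynomial in its number of parameters, however extreme those parameters are. For Boltzmann machines, the known guarantees depend on the size of the weights. We show that no training procedure has a polynomial guarantee free of this dependence. For fully visible machines with $n$ units and $m\ge n$ edges, the worst-case sample complexity of returning a machine with KL error $\varepsilon$ is $n^{\Theta(m)}\varepsilon^{-1}\ln(1/\varepsilon)$. The leading factor is $n^{\Theta(n^2)}$ for the complete graph, far more than the $2^n$ needed to estimate an arbitrary distribution, and it is $n^{\Theta(n)}$ already at bounded degree. An estimator allowed to leave the model needs only $\tilde O(m/\varepsilon)$ samples. The lower bound holds when the graph is known and the data come from the model, and even when an error linear in $n$ is tolerated. We also show that pairwise maximum-entropy distributions can be superexponentially unstable.

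## 1 Introduction

A fully visible Boltzmann machine, or Ising model, is a distribution on $\{-1,1\}^n$ whose logarithm is a quadratic polynomial. Since Ackley et al. [1985], its standard measure of fit has been the KL divergence from the data distribution to the model, which is the excess log-loss on test data. Maximum likelihood, pseudolikelihood and contrastive divergence, with or without regularization, are all *proper* estimators: their output is again a Boltzmann machine.

For directed models, proper learning in KL divergence needs no assumption on the size of the parameters. Keeping each estimated conditional probability away from zero gives polynomial sample bounds for probabilistic automata [Abe and Warmuth, 1992], Bayesian networks [Dasgupta, 1997] and tree models [Bhattacharyya et al., 2021]. In total variation distance, Ising models with arbitrary weights also have polynomial sample complexity [Devroye et al., 2020].

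However, the KL guarantees for general undirected models depend on a norm of the weights [Dudík et al., 2004] or on the smallest conditional probability [Abbeel et al., 2005]. Abbeel et al. remove this dependence for Bayesian networks but retain it for Markov networks. Le Priol et al. [2021] pose non-asymptotic KL bounds for exponential families as an open problem. To our knowledge, neither a polynomial upper bound nor a superpolynomial lower bound was known for proper learning of Boltzmann machines with unrestricted weights. The exponential lower bounds of Santhanam and Wainwright [2012] concern recovery of the graph. The gap between proper and improper logistic regression [Hazan et al., 2014; Foster et al., 2018] uses freely chosen real features and labels that need not follow the model.

The closest structural results concern the size of the weights. Straszak and Vishnoi [2019] proved that maximum-entropy distributions have approximations with small weights, and are stable, when the facets of the marginal polytope have small coefficients. They gave an example with integer features that needs large weights, and asked for one with binary features. Franks and Reichenbach [2021] obtained a binary example from array scaling. Both examples concern exponentially small approximation error.

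In this paper we determine the worst-case proper minimax risk. For $n$ units, $m\ge n$ edges and every sample size $N$, it is of order

$$\min\Big\{n,\ \frac{n^{\Theta(m)}\ln(eN)}{N}\Big\}.$$

Section 3 proves the upper bound. Section 4 constructs a machine that cannot be approximated even to error $cn$ without weights of size $n^{cm}$, and Section 5 derives the lower bound. The construction adapts the Fourier-analytic growth mechanism of Håstad [1994] and Alon and Vu [1997] for threshold gates, which Podolskii [2009] extended to higher degree. To prevent the learner from exploiting auxiliary units, we split signs into random shares, as in the private circuits of Ishai et al. [2003].

## 2 Preliminaries

We write $H$ for entropy in nats, $\mathrm{TV}$ for total variation distance, $\mathrm{unif}$ for the uniform distribution on $\{-1,1\}^n$, and $\ln_+=\max\{\ln,0\}$. The letters $c,C$ denote positive absolute constants whose values may change. We begin with the model.

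**Definition 1.** *Let $G$ be a graph with $n$ vertices and $m$ edges, and let $d=n+m$. Let $\mathcal L(G)$ be the $(d+1)$-dimensional space of functions*

$$L(x)=a+\sum_i b_ix_i+\sum_{ij\in G}W_{ij}x_ix_j,\qquad x\in\{-1,1\}^n .$$

*The set $\mathcal B(G)$ of Boltzmann machines on $G$ consists of the probability distributions $e^{-L}$ with $L\in\mathcal L(G)$. We call $b_i$ and $W_{ij}$ the weights. The constant $a$ is then the log-partition function. For the complete graph we write $\mathcal L_n$ and $\mathcal B_n$.*

The quantity to be bounded is the following.

**Definition 2.** *The proper minimax risk is*

$$\mathcal R(G,N)=\inf_{\hat q}\ \sup_{p\in\mathcal B(G)}\mathbb E\,\mathrm{KL}(p\|\hat q),$$

*where $\hat q$ ranges over possibly randomized estimators that receive $N$ independent samples from $p$ and return an element of $\mathcal B(G)$.*

For every strictly positive distribution $\nu$ there is a unique $\Pi(\nu)\in\mathcal B(G)$ with

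$$\mathbb E_{\Pi(\nu)}g=\mathbb E_\nu g\quad\text{for all }g\in\mathcal L(G),\tag{1}$$

and it maximizes the expected log-likelihood under $\nu$ [Wainwright and Jordan, 2008, Chapter 3]. This gives our estimator.

**Definition 3.** *Let $\hat p$ be the empirical distribution and $\eta=1/(N+1)$. The smoothed maximum likelihood estimator is $\Pi\big((1-\eta)\hat p+\eta\,\mathrm{unif}\big)$.*

## 3 Risk of Smoothed Maximum Likelihood

In this section we bound the range of the relevant log-likelihoods, and then the risk. Put

$$\kappa=(d+1)^{(d+3)/2},\qquad T=\ln(2^n/\eta),\qquad \Lambda=\kappa T .$$

Let $\phi(x)\in\{-1,1\}^{d+1}$ be the vector of monomials in Definition 1.

**Lemma 1.** *If $\phi(x^{(0)}),\dots,\phi(x^{(d)})$ are linearly independent, then every $L\in\mathcal L(G)$ satisfies $\|L\|_\infty\le\kappa\max_j|L(x^{(j)})|$.*

*Proof.* Write $\phi(x)=\sum_jc_j\phi(x^{(j)})$. By Cramer's rule, $c_j$ is a ratio of determinants of sign matrices. The denominator is a nonzero integer. The numerator has absolute value at most $(d+1)^{(d+1)/2}$ by Hadamard's inequality. Now use $L(x)=\sum_jc_jL(x^{(j)})$. ∎

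The next lemma plays the role of the truncation theorem of Straszak and Vishnoi [2019].

**Lemma 2.** *For every $p\in\mathcal B(G)$ there is $L'\in\mathcal L(G)$ with $0\le L'\le\Lambda$ such that $f=e^{-L'}$ satisfies $\|p-f\|_1\le\eta$ and $\mathbb E_p\ln(p/f)\le\eta\Lambda$.*

*Proof.* Let $L=-\ln p$ and $\mathcal S=\{x:L(x)<T\}$. Consider the polyhedron of all $L'\in\mathcal L(G)$ with $L'=L$ on $\mathcal S$ and $L'\ge T$ elsewhere. It contains $L$ and contains no line, so it has a vertex $L'$. At this vertex $d+1$ independent constraints are tight, with values in $[0,T]$. Lemma 1 gives $L'\le\Lambda$. The functions $p$ and $f$ agree on $\mathcal S$, and both are at most $\eta2^{-n}$ elsewhere. Both inequalities follow. ∎

**Lemma 3.** *If $\nu\ge\eta\,\mathrm{unif}$, then $0\le-\ln\Pi(\nu)\le\Lambda$.*

*Proof.* Let $q=\Pi(\nu)=e^{-L}$ and $\mathcal S=\{x:L(x)\le T\}$. The polyhedron

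$$\{g\in\mathcal L(G):\ g\ge0\text{ everywhere},\ g\le T\text{ on }\mathcal S\}$$

contains $L$. If it were unbounded, there would be a nonzero $g\ge 0$ in $\mathcal L(G)$ vanishing on $\mathcal S$. Then $\mathbb E_qg<\eta2^{-n}\sum_xg(x)\le\mathbb E_\nu g$, contradicting (1). So $L$ is a convex combination of vertices, and Lemma 1 bounds each vertex by $\Lambda$. ∎

**Theorem 1.** *For every graph $G$, every $p\in\mathcal B(G)$ and every $N\ge1$, the smoothed maximum likelihood estimator $\hat q$ satisfies*

$$\mathbb E\,\mathrm{KL}(p\|\hat q)\le\frac{(2d+10)\Lambda}{N}.$$

*In particular, $\mathcal R(G,N)\le\min\{n\ln2,\ n^{Cd}\ln(eN)/N\}$ for $n\ge2$.*

*Proof.* Let $\nu=(1-\eta)\hat p+\eta\,\mathrm{unif}$, take $f$ from Lemma 2, and put

$$g=\ln(f/\hat q)\in\mathcal L(G),\qquad\Gamma=\sum_x(f-\hat q)g .$$

Lemmas 2 and 3 give $|g|\le\Lambda$. Hence $g(1-e^{-g})\ge g^2/(1+\Lambda)\ge g^2/(2\Lambda)$, and

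$$\mathbb E_pg^2\le\sum_xfg^2+\eta\Lambda^2\le2\Lambda\Gamma+\eta\Lambda^2.\tag{2}$$

Let $g_1,\dots,g_d$ be an orthonormal basis in $L^2(p)$ of the mean-zero functions in $\mathcal L(G)$. Put $\xi=\big(\sum_j(\mathbb E_{\hat p}g_j)^2\big)^{1/2}$, so that $\mathbb E\xi^2=d/N$. As in Dudík et al. [2004] and Zhang [2015], the partition function does not contribute to the sampling error, because constants cancel in $\mathbb E_pg-\mathbb E_{\hat p}g$. By Cauchy–Schwarz, this difference is at most $\xi(\mathbb E_pg^2)^{1/2}$. Therefore

$$\Gamma=\sum_x(f-p)g+\sum_x(p-\hat p)g+\sum_x(\hat p-\nu)g\tag{3}$$

$$\le3\eta\Lambda+\Lambda\xi^2+\frac{\mathbb E_pg^2}{4\Lambda}.\tag{4}$$

Equation (3) uses (1). Inequality (4) uses $\|f-p\|_1\le\eta$, $\|\hat p-\nu\|_1\le2\eta$ and the arithmetic–geometric mean inequality. Substituting (2) gives $\Gamma\le2\Lambda\xi^2+7\eta\Lambda$.

By Jensen's inequality, $\mathbb E_{\hat q}g\le\ln\sum_xf\le\eta$. Thus

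$$\mathrm{KL}(p\|\hat q)=\mathbb E_p\ln\frac pf+\sum_x(p-f)g+\Gamma+\mathbb E_{\hat q}g\le2\Lambda\xi^2+10\eta\Lambda .$$

Taking expectations proves the first claim. The bound $n\ln2$ is obtained by always returning $\mathrm{unif}$. ∎

For comparison, we record what is possible outside the model. The first remark is the standard argument of Shtarkov [1987] and Yang and Barron [1999].

**Remark 1.** *There is an improper estimator $\bar q$ whose risk on $\mathcal B(G)$ is at most $\varepsilon_N=d\ln(N+2)/(N+1)$.*

*Proof.* The likelihood of a sequence of $N+1$ points depends on $d$ sums, each taking at most $N+2$ values. The sequences with given sums have total maximized likelihood at most one. The normalized maximized likelihood $Q$ therefore satisfies $\mathrm{KL}(p^{\otimes(N+1)}\|Q)\le d\ln(N+2)$. Let $\bar q$ be the average, over $0\le j\le N$, of the prediction of $Q$ given the first $j$ samples. The chain rule and convexity give the bound. ∎

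**Remark 2.** *An estimator that returns a Boltzmann machine with $n$ additional hidden units can achieve risk at most $(1+n\ln(N+1))\big(\sqrt{2\varepsilon_N}+(n+1)/N\big)$ on $\mathcal B(G)$.*

*Proof.* Choose $q\in\mathcal B(G)$ minimizing $\mathrm{TV}(q,\bar q)$ to within $1/N$. Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(p,q)\le\sqrt{2\varepsilon_N}+1/N$. Place $q$ on the hidden units, and couple each of them to its own visible unit so that the two disagree with probability $\eta$. The visible marginal $q'$ satisfies $q'\ge\eta^n$ and $\mathrm{TV}(q,q')\le n\eta$. Finally,

$$\mathrm{KL}(p\|q')\le\sum_{x:\,p>q'}(p-q')\Big(1+\ln\frac p{q'}\Big)\le\big(1+n\ln(1/\eta)\big)\mathrm{TV}(p,q').\qquad∎$$

## 4 Weights Needed for Approximation

We first build a sequence of bilinear tests that forces a matrix to have very large entries. We then make a Boltzmann machine apply these tests to any machine that approximates it.

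Let $k=2^\ell\ge64$ and $1\le r\le k$, and put

$$M=rk,\qquad K=(4k)^{M/2}.$$

Identify each integer $0\le S<k$ with the set of positions of its binary ones. Then $S'\subsetneq S$ implies $S'<S$. Define vectors indexed by $0\le\omega<k$:

$$\chi_S(\omega)=(-1)^{|S\cap\omega|},\qquad \psi=\chi_{k-1},\qquad\gamma_S=2^{-|S|}\sum_{S'\subseteq S}\chi_{S'} .$$

The vector $\gamma_S$ is the indicator of $\omega\cap S=\emptyset$. Products and powers of vectors are entrywise. Let $e_0,\dots,e_{r-1}$ be the standard basis of $\mathbb R^r$. For $\zeta\in\{-1,1\}^k$, define $u_t\in\mathbb Z^k\times\mathbb Z^r$ and $v_t\in\mathbb Z^k\times\mathbb Z^k$ as follows.

| $t$ | $u_t$ | $v_t$ |
|---|---|---|
| $0$ | $(\mathbf 1,0)$ | $(\mathbf 1,0)$ |
| $1$ | $(-6\zeta,e_0)$ | $(\zeta,\chi_0)$ |
| $1+ik$, with $1\le i<r$ | $(0,e_i-6e_{i-1})$ | $(0,\psi^i)$ |
| $1+ik+S$, with $0\le i<r$, $1\le S<k$ | $(0,e_i)$ | $(0,\psi^i(\gamma_S-6\chi_{S-1}))$ |
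| $M+1$ | $(0,e_{r-1})$ | $(0,\psi^r)$ |
| greater than $M+1$ | $0$ | $0$ |

All entries lie in $[-7,7]$. For a $(k+r)\times2k$ matrix $J$, with diagonal blocks $J^{11}$ of size $k\times k$ and $J^{22}$ of size $r\times k$, put

$$A_0=\operatorname{tr}J^{11},\qquad A_{1+ik+S}=e_i^\top J^{22}(\psi^i\chi_S),\qquad D_t=\mathbb E_\zeta\,u_t^\top Jv_t ,$$

where $0\le i<r$, $0\le S<k$ and $\zeta$ is uniform. The table gives $D_{M+1}=A_M$ and

$$D_t=2^{-|S|}\sum_{S'\subseteq S}A_{1+ik+S'}-6A_{t-1}\qquad\text{for }t=1+ik+S\le M.\tag{5}$$

For $t=1$ this uses $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^\top=\mathrm{Id}$. For $S=0$ and $i\ge1$ it uses $\psi^{i-1}\chi_{k-1}=\psi^i$.

**Lemma 4.** *If $A_0>0$ and $|D_t|\le2^tA_0$ for $1\le t\le M$, then $A_M\ge KA_0$. Moreover, there is a block-diagonal matrix $J^*$ with first block $\mathrm{Id}$ such that $u_t^\top J^*v_t=0$ for all $1\le t\le M$ and all $\zeta$. Its value $A^*$ of $A_M$ is positive.*

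*Proof.* We prove by induction that $A_t\ge2^{|S|+1}A_{t-1}$ for $t=1+ik+S$. The earlier inequalities imply that $A_0,\dots,A_{t-1}$ are positive, that $|D_t|\le2A_{t-1}$, and that $\sum_{j<t}A_j\le2A_{t-1}$. By (5),

$$A_t=2^{|S|}(6A_{t-1}+D_t)-\sum_{S'\subsetneq S}A_{1+ik+S'}\ge(4\cdot2^{|S|}-2)A_{t-1}\ge2^{|S|+1}A_{t-1}.$$

Since $\sum_S|S|=k\ell/2$, the product of the factors is $K$.

For the second claim, set $A_0=k$. The equations $D_t=0$ determine $A_1,\dots,A_M$ recursively. For each $i$ the vectors $\psi^i\chi_S$ form a basis, so some second block realizes these values. For this matrix, $u_t^\top J^*v_t$ does not depend on $\zeta$. The first claim gives $A^*>0$. ∎

Next we describe a Boolean circuit with wire values $\pm1$. Its wires, including the inputs, will be the units of the machine. It has three parts.

The *central part* has as inputs $\zeta$ and an integer $t$ written with $2\ell+1$ bits. It computes the entries of $u_t$ and $v_t$ in binary. It also computes three wires representing the $0/1$ flags

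$$I_0=\mathbf 1[t=0],\qquad I_1=\mathbf 1[t=M+1],\qquad I_2=\mathbf 1[t>M+1].$$

The *left part* reads the central wires and has its own inputs $\rho\in\{0,\dots,15\}$ and $\alpha,\beta\in\{-1,1\}^{k+r}$. For a sign vector $y$, write $\tilde y=y$ if $t=0$, and $\tilde y=(y_1,\dots,y_1)$ otherwise. The left part computes $\tilde\alpha$ and $\tilde\beta$ in separate subcircuits. For each coordinate $1\le a\le k+r$ and each $0\le h<16$, it then computes, in this order,

$$Z_{a,h}=\begin{cases}+1&\text{if }(h+\rho)\bmod16<8+u_{t,a},\\-1&\text{otherwise,}\end{cases}\qquad Y_{a,h}=Z_{a,h}\tilde\alpha_a,\qquad X_{a,h}=Y_{a,h}\tilde\beta_a .$$

The *right part* does the same for $v_t$, with its own inputs $\rho',\alpha',\beta'$ and outputs $X'_{b,h}$.

Put $s=\alpha\beta$ and $s'=\alpha'\beta'$. These products are used only in the analysis. Define linear functions of the units by

$$U_a=\tfrac12\sum_hX_{a,h},\qquad V_b=\tfrac12\sum_hX'_{b,h}.$$

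Call a state of the units *valid* if it is the evaluation of the circuit on some input. On valid states,

$$U=\tilde s\,u_t,\qquad V=\tilde s'\,v_t.\tag{6}$$

Let $G$ join any two wires of a common gate, any two units whose product occurs in $U^\top J^*V$, and the wire of $I_1$ to the $32$ units that occur in $U_{k+r}$ and $V_{k+1}$. The coordinate $k+1$ of $V$ corresponds to $\omega=0$ in the second block.

**Remark 3.** *The circuit can be built from $O(k)$ NAND gates of bounded fan-out, so that $G$ has $O(rk)$ edges and every left wire is of one of three kinds:*

1. *it does not depend on $\beta$;*
2. *it does not depend on $\alpha$;*
3. *it is a fixed function of $(X_{a,h},\tilde\beta_a)$ for some $a,h$.*

*The same holds on the right. For $r=1$ the graph can be made to have bounded degree.*

*Proof.* The indices $i,i-1,S,S-1$, the flags and the applicable row of the table take $O(\ell)$ gates. Each of $\chi_{S-1}$, $\gamma_S$, $\psi^i$, $e_i$ and $e_{i-1}$, padded to length $k$, is a tensor product of $\ell$ vectors of length two. Repeated doubling computes it with $O(k)$ gates. Every remaining quantity depends on a bounded number of earlier wires.

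On the left, $\alpha$ and $\beta$ meet only in the subcircuits that multiply $Y_{a,h}$ by $\tilde\beta_a$. Their wires are of the third kind, since $Y_{a,h}=X_{a,h}\tilde\beta_a$. Trees of copies bound the fan-out at the cost of a constant factor in size. Copies and negations keep the part and kind of the original wire. The form $U^\top J^*V$ needs at most $256(k+rk)$ edges.

For $r=1$, only the sixteen units $X_{k+1,h}$ can have large degree. Make $k$ copies of each, and in $U^\top J^*V$ use a separate copy for each coordinate of $V$. This adds $O(k)$ wires and changes nothing on valid states. ∎

We pad the circuit to exactly $n$ wires with unused left inputs. Let $\mu$ be the uniform distribution on valid states. Under $\mu$, the variables $t,\zeta,s,s'$ are independent and uniform. The next lemma shows that, whatever couplings a learner uses, $s$ and $s'$ interact on average through a single matrix.

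**Lemma 5.** *For every $L\in\mathcal L_n$ there are functions $F,F'$ and a matrix $J$, which does not depend on $t,\zeta,s,s'$, such that*

$$\mathbb E_\mu[L\mid t,\zeta,s,s']=F(t,\zeta,s)+F'(t,\zeta,s')+U^\top JV.\tag{7}$$

*Proof.* Condition on $(t,\zeta,s,s')$. The central wires are then constant and the two sides are independent. The law of the left side depends only on $(t,\zeta,s)$, and that of the right side only on $(t,\zeta,s')$. So every monomial can be absorbed in $F$ or $F'$, except for a product of a left wire and a right wire.

Given $s$, each of $\alpha$ and $\beta$, taken alone, is uniform and independent of the other inputs. The conditional mean of a wire of the first or second kind therefore depends only on $(t,\zeta)$.

For the third kind, $X_{a,h}=Z_{a,h}\tilde s_a$ is now a function of $\rho$, with mean $U_a/8$. It is independent of the uniform sign $\tilde\beta_a$. Averaging the wire over $\tilde\beta_a$ leaves a fixed affine function of $X_{a,h}$.

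Thus every left wire has conditional mean $f(t,\zeta)+\lambda^\top U$ for a constant vector $\lambda$. Likewise every right wire has conditional mean $f'(t,\zeta)+\lambda'^\top V$. By independence the mean of their product is the product of these means, which has the form (7). ∎

We now define the target distributions. Consider the following disjoint sets of valid states:

$$\Omega_0=\{t=0,\ s_a=-s'_a\text{ for }1\le a\le k\},\qquad\Omega_j=\{t=j\}\quad(1\le j\le M),$$

$$\Omega_\pm=\{t=M+1,\ s_1=s'_1=\pm1\}.$$

Let $\mu_j$ and $\mu_\pm$ be the uniform distributions on them. With $\pi_j$ proportional to $2^{-j}$ and $0<\delta<1$, put

$$P=\sum_{j=0}^M\pi_j\mu_j,\qquad P_\pm=(1-\delta)P+\delta\mu_\pm .$$

**Lemma 6.** *The distributions $P$, $P_+$ and $P_-$ lie in the closure of $\mathcal B(G)$.*

*Proof.* For $x,y,w\in\{0,1\}$, the penalty $xy-2xw-2yw+3w$ of Rosenberg [1975] is zero if $w=xy$ and at least one otherwise. Apply it to each NAND gate in $0/1$ coordinates, with $w$ the negated output, and sum. This gives $\Phi\in\mathcal L(G)$ that vanishes on valid states and is at least one elsewhere.

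For $\sigma=\pm1$, define an element of $\mathcal L(G)$ by

$$\mathcal E_\sigma=U^\top J^*V+kI_0+A^*I_1(3-2\sigma U_{k+r}-2\sigma V_{k+1})+I_2 .$$

By (6) and Lemma 4, its value on a valid state is

$$\begin{cases}\sum_{a\le k}(1+s_as'_a)&\text{if }t=0,\\0&\text{if }1\le t\le M,\\A^*(s_1s_1'+3-2\sigma s_1-2\sigma s_1')&\text{if }t=M+1,\\1&\text{if }t>M+1.\end{cases}$$

The third expression is zero if $s_1=s_1'=\sigma$, and is $2A^*$ or $8A^*$ otherwise. Hence, for large $B$, the function $\mathcal E_\sigma+B\Phi$ is nonnegative with zero set $\Omega_0\cup\dots\cup\Omega_M\cup\Omega_\sigma$.

For $\theta\in\mathbb R$, the function $L_0=(t-kI_0)\ln2+\theta I_1$ is affine in the units. Since $|\Omega_1|=\dots=|\Omega_M|=2^k|\Omega_0|$, the total of $e^{-L_0}$ on $\Omega_j$ is proportional to $2^{-j}$. Choose $\theta$ so that $\Omega_\sigma$ has a fraction $\delta$ of the total on the zero set. As $\tau\to\infty$, the machine proportional to $\exp(-L_0-\tau(\mathcal E_\sigma+B\Phi))$ converges to $P_\sigma$. Letting $\delta\to0$ gives $P$. ∎

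**Lemma 7.** *Let $q\in\mathcal B_n$ and $\varepsilon=\mathrm{KL}(P\|q)$. If $\varepsilon\le k/20$, then*

$$\mathrm{KL}(\mu_+\|q)+\mathrm{KL}(\mu_-\|q)\ge2K\big(k+\ln_+(1/\varepsilon)\big).$$

*In particular, $\max_x(-\ln q(x))\ge Kk$.*

*Proof.* Let $L=-\ln q$. Take $J$ from Lemma 5, and let $A_t,D_t$ refer to this matrix. For a set $\Omega$ of states, write $L(\Omega)$ for the average of $L$ on it and $\mu_\Omega$ for its uniform distribution. Then

$$L(\Omega)=\ln|\Omega|+\mathrm{KL}(\mu_\Omega\|q)\ge\ln|\Omega|.\tag{8}$$

Put $\varepsilon_j=\mathrm{KL}(\mu_j\|q)$. Since the supports are disjoint, $\sum_j\pi_j\varepsilon_j=\varepsilon+H(\pi)$. We have $\pi_j\ge2^{-j-1}$ and $\sum_jj\pi_j\le1$, so $H(\pi)\le2\ln2$ and

$$\varepsilon_j\le2^j(2\varepsilon+4).\tag{9}$$

First we bound $A_0$ from below. Let $\Omega$ be the set of all valid states with $t=0$. On both $\Omega$ and $\Omega_0$, each of the pairs $(\zeta,s)$ and $(\zeta,s')$ is uniform. The mean of $U^\top JV$ is $0$ on $\Omega$ and $-A_0$ on $\Omega_0$. By (7) and (8),

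$$A_0=L(\Omega)-L(\Omega_0)=k\ln2+\mathrm{KL}(\mu_\Omega\|q)-\varepsilon_0 .$$

The set $\Omega'=\Omega\setminus\Omega_0$ has $P(\Omega')=0$, so $\varepsilon\ge-\ln(1-q(\Omega'))\ge q(\Omega')>0$. Also $\mu_\Omega(\Omega')\ge1/2$. Data processing for the indicator of $\Omega'$ gives $\mathrm{KL}(\mu_\Omega\|q)\ge\frac12\ln_+(1/\varepsilon)-\ln2$. Using (9), $\varepsilon\le k/20$ and $k\ge64$, we obtain

$$A_0\ge k\ln2-\frac k{10}-5+\frac12\ln_+\frac1\varepsilon\ge\frac12\Big(k+\ln_+\frac1\varepsilon\Big).\tag{10}$$

Next fix $1\le j\le M$ and split $\Omega_j$ into two halves according to $s_1s_1'$. The averages of $F$ and $F'$ are the same on both halves, so the two averages of $L$ differ by $2D_j$. By (8), each is at least $\ln|\Omega_j|-\ln2$, and their mean is $\ln|\Omega_j|+\varepsilon_j$. Hence

$$|D_j|\le\varepsilon_j+\ln2\le2^j(k/10+5)\le2^jA_0 .$$

Lemma 4 now gives $A_M\ge KA_0$.

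Finally, split the valid states with $t=M+1$ into four equal sets $\Omega_{\sigma\sigma'}$ according to $(s_1,s_1')$. The terms $F,F'$ cancel in the alternating sum, so

$$L(\Omega_{++})+L(\Omega_{--})-L(\Omega_{+-})-L(\Omega_{-+})=4A_M .$$

By (8), the left side is at most $\mathrm{KL}(\mu_+\|q)+\mathrm{KL}(\mu_-\|q)$. Together with (10) this proves the inequality. The last claim follows from $\mathrm{KL}(\mu_\pm\|q)\le\max L$. ∎

It remains to choose $k$ and $r$. By Remark 3, there is a constant $C_0\ge1$ such that the construction uses at most $C_0k$ wires before padding and at most $C_0rk$ edges. Let $n$ exceed a sufficiently large constant, and let $n\le m\le\binom n2$. Take the largest power of two $k$ with $C_0k\le n$, and put $r=\min\{k,\lfloor m/(C_0k)\rfloor\}$. Then $rk\ge cm$, and so

$$k\ge cn,\qquad K\ge n^{cm}.\tag{11}$$

Add arbitrary edges until there are exactly $m$, and call the result $G_{n,m}$. Adding edges preserves Lemma 6.

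**Theorem 2.** *Let $n$ be sufficiently large and $n\le m\le\binom n2$.*

*(a) There is $p\in\mathcal B(G_{n,m})$ such that every $q\in\mathcal B_n$ with $\mathrm{KL}(p\|q)\le cn$ has a weight of absolute value at least $n^{cm}$.*

*(b) There are $p,q\in\mathcal B(G_{n,m})$ with $\mathrm{TV}(p,q)\ge c$ whose means and edge correlations all differ by at most $n^{-cm}$.*

*Proof.* (a) If all weights of $q$ have absolute value at most $K/n^2$, then $-\ln q\le2K+n\ln2<Kk$. Lemma 7 gives $\mathrm{KL}(P\|q)>k/20$. These machines form a compact set of strictly positive distributions. The same strict inequality therefore holds for all of them when $P$ is replaced by a sufficiently close $p\in\mathcal B(G_{n,m})$. Now use (11).

(b) Let $\vartheta=K^{-1/2}$, $\nu=(1-\vartheta)P+\vartheta\,\mathrm{unif}$ and $q=\Pi(\nu)=e^{-L}$. By (1), the moments of $q$ and $P$ differ by at most $2\vartheta$, and $\mathbb E_\nu L=H(q)\le n$. Since $L\ge0$, this gives $L\le n2^n\sqrt K$, which is less than $Kk$ by (11). Lemma 7 yields $\mathbb E_PL>H(P)+k/20$. Therefore

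$$H(q)\ge(1-\vartheta)\mathbb E_PL\ge H(P)+k/20-\vartheta n .$$

Fano's inequality for an optimal coupling gives $H(q)-H(P)\le(n\,\mathrm{TV}(P,q)+1)\ln2$. Thus $\mathrm{TV}(P,q)\ge c$. Replace $P$ by a sufficiently close $p\in\mathcal B(G_{n,m})$. ∎

Each element of $\mathcal B(G)$ has maximum entropy among distributions with its means and edge correlations. Part (b) therefore shows that the stability theorem of Straszak and Vishnoi [2019] does not extend to general pairwise binary models.

## 5 Risk of Proper Estimators

The distributions $P_+$ and $P_-$ differ only on an event of probability $\delta$. A learner that has not seen this event must give reasonable probability to both possibilities. Lemma 7 says that a Boltzmann machine cannot do this and also fit the rest of the data.

**Lemma 8.** *For every $q\in\mathcal B_n$ and $0<\delta\le1/2$,*

$$\frac{\mathrm{KL}(P_+\|q)+\mathrm{KL}(P_-\|q)}2\ge\Delta:=\min\Big\{\frac k{80},\ (\sqrt K-1)\,\delta\ln\frac e\delta\Big\}.$$

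*Proof.* Let $\varepsilon=\mathrm{KL}(P\|q)$. Since $P$ and $\mu_\pm$ have disjoint supports,

$$\mathrm{KL}(P_\pm\|q)=(1-\delta)\varepsilon+\delta\,\mathrm{KL}(\mu_\pm\|q)-H(\delta,1-\delta).$$

If $\varepsilon>k/20$, both divergences are at least $k/40-\ln2\ge k/80$. Otherwise put $y=\delta\sqrt K$. Then

$$\frac{\mathrm{KL}(P_+\|q)+\mathrm{KL}(P_-\|q)}2\ge\frac\varepsilon2+y\ln\frac1\varepsilon+\delta K-\delta\ln\frac e\delta\tag{12}$$

$$\ge y\ln\frac e{2y}+\delta K-\delta\ln\frac e\delta\tag{13}$$

$$\ge(\sqrt K-1)\,\delta\ln\frac e\delta.\tag{14}$$

Inequality (12) uses Lemma 7, $y\le\delta K$ and $H(\delta,1-\delta)\le\delta\ln(e/\delta)$. Inequality (13) minimizes over $\varepsilon>0$, the minimum being at $2y$. Inequality (14) uses $\ln(2\sqrt K)\le\sqrt K$. ∎

**Theorem 3.** *Let $n$ be sufficiently large, $n\le m\le\binom n2$ and $N\ge1$. For every possibly randomized estimator $\hat q$ with values in $\mathcal B_n$, there is $p\in\mathcal B(G_{n,m})$ such that, given $N$ samples from $p$, with probability at least $2/5$,*

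$$\mathrm{KL}(p\|\hat q)\ge c\min\Big\{n,\ \frac{n^{cm}\ln(eN)}N\Big\}.$$

*There is also a graph on $n$ vertices with maximum degree at most $C$ for which the same holds with $n^{cn}$ in place of $n^{cm}$.*

*Proof.* Put $\delta=1/(10N)$, and first run the estimator on a sample from $P$. By Lemma 8, every output has divergence at least $\Delta$ from one of $P_+,P_-$. Fix $\sigma$ such that $\mathrm{KL}(P_\sigma\|\hat q)\ge\Delta$ with probability at least $1/2$.

By Lemma 6 there are $p_j\in\mathcal B(G_{n,m})$ converging to $P_\sigma$. For each strictly positive $q$ we have $\mathrm{KL}(p_j\|q)\to\mathrm{KL}(P_\sigma\|q)$. By Fatou's lemma, for large $j$ the event $\mathrm{KL}(p_j\|\hat q)>\Delta/2$ has probability at least $0.45$ when the sample comes from $P$.

Pointwise, $P_\sigma^{\otimes N}\ge(1-\delta)^NP^{\otimes N}\ge0.9\,P^{\otimes N}$. The sample space is finite, so $p_j^{\otimes N}\ge0.89\,P^{\otimes N}$ for large $j$. The same event therefore has probability at least $0.89\cdot0.45>2/5$ when the sample comes from $p_j$. The bounds (11) give the first claim. For the second, use the bounded-degree graph of Remark 3, for which $r=1$ and $K\ge n^{cn}$. ∎

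**Corollary 1.** *For sufficiently large $n$, all $n\le m\le\binom n2$ and all $N\ge1$,*

$$c\min\Big\{n,\frac{n^{cm}\ln(eN)}N\Big\}\le\max_G\mathcal R(G,N)\le\min\Big\{n,\frac{n^{Cm}\ln(eN)}N\Big\},$$

*where the maximum is over graphs with $n$ vertices and $m$ edges. For $0<\varepsilon\le1/2$, the least $N$ for which this maximum is at most $\varepsilon$ is*

$$n^{\Theta(m)}\,\frac{\ln(1/\varepsilon)}\varepsilon .$$

*For the complete graph it is $n^{\Theta(n^2)}\varepsilon^{-1}\ln(1/\varepsilon)$.*

*Proof.* The risk bounds follow from Theorems 1 and 3. For large $n$, risk at most $\varepsilon$ forces $N\ge cn^{cm}\varepsilon^{-1}\ln(eN)$. This implies $N\ge1/\varepsilon$, and substituting in the logarithm gives the lower bound on $N$. Conversely, $N=\lceil n^{C'm}\varepsilon^{-1}\ln(1/\varepsilon)\rceil$ makes the upper bound at most $\varepsilon$ when $C'$ is a large enough constant. ∎

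For the fixed graph $G_{n,m}$, the proper minimax risk is thus of order $(\ln N)/N$ as $N\to\infty$. No proper estimator attains the parametric rate $O(1/N)$ uniformly in the weights, whatever constant is allowed.

## 6 Future Direction

Which graphs, besides trees, admit proper learning from polynomially many samples? Does a superpolynomial lower bound hold for restricted Boltzmann machines when the learner has exactly as many hidden units as the target? Remark 2 shows that $n$ additional hidden units restore polynomial sample complexity for fully visible targets. How few are enough?

## References

P. Abbeel, D. Koller, and A. Y. Ng. Learning factor graphs in polynomial time & sample complexity. *UAI*, 2005. arXiv:1207.1366.

N. Abe and M. K. Warmuth. On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning*, 9, 1992.

D. H. Ackley, G. E. Hinton, and T. J. Sejnowski. A learning algorithm for Boltzmann machines. *Cognitive Science*, 9, 1985.

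N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79, 1997.

A. Bhattacharyya, S. Gayen, E. Price, and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow–Liu. *STOC*, 2021.

S. Dasgupta. The sample complexity of learning fixed-structure Bayesian networks. *Machine Learning*, 29, 1997.

L. Devroye, A. Mehrabian, and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics*, 14, 2020.

M. Dudík, S. J. Phillips, and R. E. Schapire. Performance guarantees for regularized maximum entropy density estimation. *COLT*, 2004.

D. J. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: The importance of being improper. *COLT*, 2018.

W. C. Franks and P. Reichenbach. Barriers for recent methods in geodesic optimization. *CCC*, 2021.

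J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7, 1994.

E. Hazan, T. Koren, and K. Y. Levy. Logistic regression: Tight bounds for stochastic and online optimization. *COLT*, 2014.

Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. *CRYPTO*, 2003.

R. Le Priol, F. Kunstner, D. Scieur, and S. Lacoste-Julien. Convergence rates for the MAP of an exponential family and stochastic mirror descent – an open problem. arXiv:2111.06826, 2021.

V. V. Podolskii. Perceptrons of large weight. *Problems of Information Transmission*, 45, 2009.

I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle*, 17, 1975.

N. P. Santhanam and M. J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory*, 58, 2012.

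Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.

D. Straszak and N. K. Vishnoi. Maximum entropy distributions: Bit complexity and stability. *COLT*, 2019. arXiv:1711.02036.

M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1, 2008.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

X. Zhang. Rademacher complexity of the restricted Boltzmann machine. arXiv preprint, 2015.
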